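# Near-Optimal Transformation Synchronization on Planar Graphs via Compressible Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimization of the energy behind transformation synchronization. Each point of a scan chooses a rigid transformation at an arbitrary matching cost, and neighboring points pay a weighted norm of the difference between their choices. We give a deterministic polynomial-time approximation scheme for this problem on every planar graph, with arbitrary edge weights and any number of candidate transformations. The scheme solves metric labeling over every label space of bounded doubling dimension, where previous general guarantees were logarithmic. Its main ingredient is a planar separator theorem whose boundary labels can be described with a constant number of bits per portal. We also determine what happens when the norm is raised to a power $p>1$. For polynomially bounded weights and label sets, approximation then takes time $\exp(n^{(p-1)/(2p-1)+o(1)})$, and this exponent is optimal under the Exponential Time Hypothesis.

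## 1 Introduction

We show that local transformations on a planar mesh can be synchronized to within $1+\epsilon$ of the global optimum in polynomial time, however non-convex the matching costs are.

Huang, Yang, Vouga and Huang [1] match a scan to a template by giving each scan point $v$ a rigid transformation $x_v\in\mathbb R^{12}$. They minimize

$$\sum_v w_v\|x_v-x_v^{in}\|+\sum_{uv}w_{uv}\|x_u-x_v\|,\tag{1}$$

with weights supplied by a network. This problem is convex because every point has already committed to one guess $x_v^{in}$, and their recovery theorem needs the wrong guesses to be outweighed. One would rather keep every candidate match, including both sides of a symmetric body, and let the global optimum decide. That replaces the first sum by arbitrary data terms and gives an instance of metric labeling. Since the edge weights are learned, no regularity can be assumed of them.

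Dynamic programming over separators is a natural approach, but it meets an obstacle. Low-distortion decompositions of planar graphs need $\Omega(\log n)$ portals on a separator [12]. Naming one of $k$ labels at each portal gives $k^{\Omega(\log n)}$ states, which is not polynomial when the set of candidates grows with the scan.

Our key idea is to build separators that can be *compressed*. Each portal needs its label only to a certain precision. We arrange for the portals to form a connected chain along which this precision changes gradually. Each label can then be coded relative to a nearby one with $O(1)$ bits.

The unsquared norm in (1) is essential. With squared norms, as in the inner least-squares step of [1], arbitrary data terms rule out any constant-factor approximation in polynomial time unless P = NP. The optimal running time becomes $\exp(n^{1/3+o(1)})$, compared with $\exp(n^{1/2+o(1)})$ for exact dynamic programming.

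## 2 Related Work

**MRF inference.** Boykov, Veksler and Zabih [2] and Kleinberg and Tardos [3] obtained a factor 2 for the Potts model. For general metrics, [3] combined with the tree embeddings of [4] gives $O(\log k)$. Convex priors on a line admit exact solutions [5]. On general graphs, constant factors are impossible under standard assumptions [6]; see [7] for recent, stronger hardness.

**Planar graphs.** Multiway cut has an approximation scheme [8], and 0-extension has a constant-factor approximation [9]. Both allow only data terms that fix the labels of some vertices. The scheme of [10] maximizes nonnegative scores and gives no multiplicative guarantee for energies. We know of no earlier polynomial-time constant-factor guarantee for arbitrary data terms on planar graphs, even with labels in the Euclidean plane.

**Low-treewidth embeddings.** Portals go back to Arora [11]. Planar metrics embed with expected distortion $1+\epsilon$ into graphs of polylogarithmic treewidth [13, 14]. Le [15] recently reached $O(\epsilon^{-1}\log n)$, matching the dependence on $n$ in the lower bound [12]. These are the closest structural results. They bound the number of portals, whereas we must also bound the information stored at them. We do not use these embedding theorems.

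**Borrowed techniques.** Passing from lengths to capacities by reweighting is due to Räcke [16]; see also [17]. Building separators from a small set of sites follows [18, 19]. Differential coding is the classical entropy argument for Lipschitz functions [20]. Our lower bound uses a row-and-column layout in the style of Marx [21].

## 3 Approach

Section 3.1 states the main result. Sections 3.2 to 3.5 prove it, with the proof of the separator lemma deferred to the supplementary material.

### 3.1 Problem Statement and Approach Overview

**Problem statement.** Let $G=(V,E)$ be a planar graph with $n$ vertices and weights $w\ge0$. Let $(X,d)$ be a metric space with $k$ points and doubling dimension at most $\kappa$, where $\kappa\ge1$. That is, every ball is covered by $2^\kappa$ balls of half the radius. The data terms $D_v:X\to\mathbb R\cup\{\infty\}$ are arbitrary. For a labeling $x:V\to X$ and edge weights $g$, write

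$$\mathcal D(x)=\sum_vD_v(x_v),\qquad \mathcal S_g(x)=\sum_{uv\in E}g_{uv}\,d(x_u,x_v),\qquad \mathcal E=\mathcal D+\mathcal S_w .$$

**Theorem 1.** *For $0<\epsilon<1$, a deterministic algorithm running in time $k^{O(1)}n^{O(\kappa/\epsilon^2)}$ finds a labeling $\hat x$ with*

$$\mathcal E(\hat x)\le\min_x\ \big[\mathcal D(x)+(1+\epsilon)\,\mathcal S_w(x)\big].\tag{2}$$

Running times suppress factors polynomial in the bit length of the input. For nonnegative data terms, (2) is a $(1+\epsilon)$-approximation.

Every finite subset of a normed $\mathbb R^{12}$ has $\kappa=O(1)$. The theorem also covers the robust penalties $\|\cdot\|^p$ for fixed $0<p<1$, which are again doubling metrics. If the true motion is exactly articulated, the output exceeds its energy by at most $\epsilon$ times the cost of its joints.

We may assume that $G$ is simple and connected, that $w>0$, and that $n\ge2$. It suffices to prove (2) with $O(\epsilon)$ in place of $\epsilon$.

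**Approach overview.** We first assign trial lengths to the edges, as stand-ins for the unknown distances $d(x_u,x_v)$. We cut the graph recursively and reroute the cut terms through portals (Sections 3.2 and 3.3). We then code the portal labels and run dynamic programming (Section 3.4). All resulting errors are bounded by one linear function of the unknown edge distances, and this function is small at the trial lengths. Reweighting the lengths makes it small, on average, for every labeling (Section 3.5).

### 3.2 Separator Module

In Sections 3.2 to 3.4, graphs have unit edge lengths and diameters are measured in the whole graph.

**Lemma 1 (compressible separator).** *Let $H$ be a connected simple planar graph with at least three vertices, and let $M\ge2$ and $\delta>0$. Let $f\ge0$ be edge weights with total at most $2M^2\delta$, and with total at most $\delta$ at each vertex. Let $\pi$ be a probability measure on $V(H)$, and let $Z_0$ be a set of at most $M^2$ vertices. In polynomial time one can find $O(M)$ edge sets $F_c$, called gates, and scales $r_c\ge1$ with the following properties.*

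*(a) Each component of $H-\bigcup_cF_c$ is a single vertex or has $\pi$-measure at most $1/2$.*

*(b) Each gate satisfies $\operatorname{diam}F_c=O(r_c)$ and $f(F_c)=O(\delta/r_c)$.*

*(c) For every endpoint $v$ of an edge in $F_c$, we have $r_c=O(1+\operatorname{dist}(v,Z_0))$.*

*(d) For each $s\ge0$, one can cover the gates with $r_c\le2^s$ by $n_s$ sets of diameter $O(2^s)$, where $\sum_{s\le\Lambda}n_s=O(M+\Lambda)$ for every $\Lambda$.*

*All constants are absolute.*

*Proof:* See Section B. $\square$

Property (d) is what permits compression. For $M$ scattered gates, the same sum could be of order $M\Lambda$.

### 3.3 Hierarchy Module

Let $H$ be connected and planar, with diameter at most $2^\lambda$ for an integer $\lambda\ge\log_2n$. An *instance* on $H$ has variables, each located at a vertex, and terms $\omega\,d(x_a,x_b)$ between distinct variables. Write $|ab|$ for the distance between the locations of $a$ and $b$. The *mass* of the instance is $\sum\omega|ab|$, and its *weight* is $\sum\omega$.

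We start from an instance with at most $n$ variables, called *free*, with mass $\mu$ and weight $\Omega>0$. Put $M=\lceil C_1\lambda/\epsilon\rceil$ for a large constant $C_1$.

**Node data.** We build a binary tree of instances. A node $t$ has free variables, a set $P_t$ of *portal* variables, and terms of mass $\mu_t$. The root has no portals. A node with at most one free variable is a leaf. Define

$$\delta_t=\max\{\mu_t/M^2,\ \delta_{\mathrm{parent}(t)}/4,\ 2\Omega\},$$

omitting the middle entry at the root.

Let $W_a$ be the total weight of the terms at a portal $a$. For $0\le s<\lambda$, we maintain a partition of

$$P_{t,s}=\{a\in P_t:\delta_t/W_a\le2^s\}$$

into *classes* of diameter at most $2^s$, each with a representative. Let $c_t$ be the number of classes, summed over $s$.

**Splitting a node.** Attach each variable to its location by its own pendant edge. Route each term along a shortest path between its two pendant vertices, and let $f$ be the resulting load. Let $Z_0$ be the set of locations of $P_t$.

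According to the depth modulo three, let $\pi$ be the measure on pendant vertices that is proportional to:

1. the counting measure on free variables;
2. the counting measure on portals;
3. the number of classes that each portal represents.

If the chosen measure vanishes, use the first one.

Apply Lemma 1. Group the components into two sides, each of measure at most $2/3$. This is possible unless a single variable has measure above $1/2$, in which case any grouping will do. Each side passes its variables and its internal terms to one child.

A term $\omega\,d(x_a,x_b)$ joining the two sides has a gate edge on its route. Assign it to one such gate. For each gate that receives a term, choose a vertex of $H$ on the gate. Create two portals $z^1,z^2$ there, one in each child. Replace each assigned term by $\omega\,d(x_a,x_{z^1})$ in the first child and $\omega\,d(x_{z^2},x_b)$ in the second.

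**Lemma 2.** *The construction is well defined and has depth $O(\log n)$. Every node satisfies $|P_t|=O(M)$ and $c_t=O(M)$. With $\Delta=\sum_t\delta_t$, the total mass of the leaves is at most $\mu+O(M\Delta)$, and*

$$M\Delta\le O(\epsilon\mu)+n^{O(1)}M\Omega.\tag{3}$$

*Proof:* Each original term has at most one piece in any node, so every node has weight at most $\Omega$. The load at a vertex is thus at most $2\Omega\le\delta_t$. The total load is at most $\mu_t+2\Omega\le2M^2\delta_t$. Also, $W_a$ never changes after $a$ is created, and $\delta_t/W_a\ge2$.

The number of free variables shrinks by a factor $2/3$ every three levels, so the depth is $L=O(\log n)$. A split adds $O(M)$ portals to a child. Every third split passes on at most $\frac23|P_t|+1$ old ones. By induction $|P_t|=O(M)$, which is at most $M^2$ when $C_1$ is large. Hence Lemma 1 always applies.

*Classes.* Call a class of $t$ *pure* if it lies on one side, and *mixed* otherwise. Consider a mixed class at level $s$. A shortest path between two of its members on different sides contains a gate edge. This edge is within $O(2^s)$ of the class, and hence of $Z_0$. By (c), its gate has scale $O(2^s)$.

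A new portal $a$ at gate $c$ has $W_a\le f(F_c)=O(\delta_t/r_c)$. So if $\delta_t/W_a\le2^s$, its gate also has scale $O(2^s)$.

Fix a child $t'$. By (d), there is a constant $j$ such that $\{a\in P_{t'}:\delta_t/W_a\le2^s\}$ is covered by sets of diameter at most $2^{s+j}$. These sets are the pure classes on that side, together with further sets whose number, summed over $s<\lambda$, is $O(M+\lambda)=O(M)$.

Since $\delta_{t'}\ge\delta_t/4$, every member of $P_{t',s}$ has $\delta_t/W_a\le2^{s+2}$. We cover $P_{t',s}$ by the sets just found for the index $s-j$ (none if $s<j$), and by singletons for the portals with

$$2^{s-j}<\delta_t/W_a\le2^{s+2}.$$

Each portal is used as a singleton $O(1)$ times. Trimming these covers to partitions shows that $c_{t'}$ is at most the number of pure classes on its side, plus $O(M)$.

That number is always at most $c_t$. At every third split it is at most $\frac23c_t$, unless one portal represents more than half of the classes, in which case $c_t<2\lambda$. Hence $c_t=O(M)$ throughout.

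*Mass.* Rerouting a term through gate $c$ adds length $O(r_c)$. By (b), a split therefore adds mass at most $CM\delta_t$ for a constant $C$. So the leaves, and likewise the nodes of any one depth, have total mass at most $\mu+CM\Delta$. Summing the definition of $\delta_t$ gives

$$\Delta\le\frac{(L+1)(\mu+CM\Delta)}{M^2}+\frac\Delta2+2^{L+2}\Omega .$$

For large $C_1$ we have $M\ge4C(L+1)$, and (3) follows. $\square$

### 3.4 Coding and Inference Module

**Reference tree.** Fix a node $t$ with $P_t\ne\emptyset$, and declare $P_t$ to be the single class at level $\lambda$. Locate each class at its representative. The parent of a class at level $s<\lambda$ is the class at level $s+1$ that contains its representative.

For each portal $a$, let $s\ge1$ be the first level at which it appears. Below its class at that level, attach a leaf of level $s-1$ located at $a$. This leaf satisfies $W_a<\delta_t2^{-(s-1)}$.

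The resulting tree has $m=O(M)$ nodes. Write $s_b$ for the level of a node $b$ and $b^+$ for its parent. Then $s_{b^+}=s_b+1$ and $|bb^+|\le2^{s_b+1}$. For $x:V(H)\to X$, let $x_b$ be the label at the location of $b$, and set

$$\Phi_t(x)=\sum_{b\ne\mathrm{root}}\delta_t2^{-s_b}\,d(x_b,x_{b^+}).$$

As a collection of terms, $\Phi_t$ has mass $O(M\delta_t)$. If $P_t$ is empty, set $\Phi_t=0$.

**Lemma 3.** *In time $k^{O(1)}2^{O(\kappa M)}$ one can list a codebook $\mathcal C_t\subseteq X^{P_t}$ such that every $x:V(H)\to X$ has a codeword $y\in\mathcal C_t$ with*

$$\sum_{a\in P_t}W_a\,d(y_a,x_a)\le2\Phi_t(x).$$

*Proof:* Include all constant labelings, which handles $\Phi_t(x)=0$. Otherwise put $\varphi=\Phi_t(x)/(m\delta_t)$. Comparing $\varphi$ with the largest summand shows that some $\theta\in[\varphi,2\varphi]$ has the form $2^{-i}d(\alpha,\beta)$, with $\alpha,\beta\in X$ and $0\le i\le\lambda+\log_2m$. We enumerate these values of $\theta$.

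For each $s$, fix a maximal subset of $X$ with pairwise distances greater than $\theta2^s$. Round $x_b$ to a point $y_b$ of the set for $s_b$, with error at most $\theta2^{s_b}$. Then

$$d(y_b,y_{b^+})\le j_b\,\theta2^{s_b},\qquad j_b=\Big\lceil3+\frac{d(x_b,x_{b^+})}{\theta2^{s_b}}\Big\rceil,\qquad\sum_bj_b\le5m .$$

There are at most $2^{5m}$ sequences of positive integers $(j_b)$ with this bound on their sum. Given $y_{b^+}$ and $j_b$, the doubling property leaves at most $(4j_b)^\kappa\le2^{\kappa(j_b+2)}$ choices for $y_b$. The root has at most $k$ choices. Enumerating from the root down gives $k^{O(1)}2^{O(\kappa m)}$ possibilities. Their values at the portal leaves form the codebook.

The rounding error is at most $|P_t|\,\delta_t\theta\le2\Phi_t(x)$. $\square$

**Proposition 1.** *For an instance as in Section 3.3, one can compute weights $g\ge0$ on $E(H)$ with*

$$\sum_eg_e\le(1+O(\epsilon))\mu+n^{O(1)}M\Omega$$

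*and with the following property. For any data terms on the free variables, one can find in time $(k|V(H)|)^{O(1)}2^{O(\kappa M)}$ an assignment of energy at most*

$$\min_{x:V(H)\to X}\Big[\sum_{a\text{ free}}D_a(x_a)+\mathcal S_g(x)\Big].$$

*Proof:* We compute a value $J_t(y)$ for every $y\in\mathcal C_t$. At a leaf, it is the minimum energy of the leaf instance with its portals labeled by $y$. At a node with children $t_1,t_2$, it is the minimum over $y^1\in\mathcal C_{t_1}$ and $y^2\in\mathcal C_{t_2}$ of

$$J_{t_1}(y^1)+J_{t_2}(y^2)+\sum_{a\in P_t}W_a\,d\big(y_a,y_a^{i(a)}\big)+\sum_{\text{new }z}W_{z^1}\,d\big(y^1_{z^1},y^2_{z^2}\big).$$

Here $i(a)$ is the child that receives $a$.

By induction, the minimizing choices give an assignment whose energy in node $t$, with portal labels $y$, is at most $J_t(y)$. Indeed, by the triangle inequality, the first sum pays for changing the labels of the old portals. The second sum pays for rejoining the split terms.

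Conversely, fix $x$. Label each free variable by $x$, and use at every node the codeword from Lemma 3. Each rounding error is charged at most twice: once toward the parent, and once toward the children or inside a leaf. Therefore

$$J_{\mathrm{root}}\le\sum_{a\text{ free}}D_a(x_a)+\sum_{\text{leaf terms}}\omega\,d(x_a,x_b)+4\sum_t\Phi_t(x).$$

Route all terms on the right along shortest paths, and let $g$ be the total load. Their sum is at most $\mathcal S_g(x)$. Moreover, $\sum_eg_e$ equals their mass, which is at most $\mu+O(M\Delta)$. Now apply (3). $\square$

### 3.5 Reweighting Module

We first allow lengths of arbitrary magnitude.

**Lemma 4.** *Given lengths $\ell>0$ on $E$, one can compute, within the time bound of Theorem 1, weights $g\ge0$ and a labeling $\hat x$ such that*

$$\sum_e\ell_eg_e\le(1+O(\epsilon))\sum_e\ell_ew_e,\qquad\mathcal E(\hat x)\le\mathcal D(x)+\mathcal S_g(x)\quad\text{for all }x.\tag{4}$$

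*Proof:* Put $\mu=\sum_e\ell_ew_e$. We use the deterministic form of [4]. In polynomial time it gives nested partitions $\mathcal P_i$ of $V$, for $i\in\mathbb Z$, whose parts have $\ell$-diameter at most $2^i$ and which satisfy

$$\sum_i2^iw(\partial\mathcal P_i)=O(\mu\log n).$$

Here $\partial\mathcal P_i$ is the set of edges between different parts.

Let $q=\lceil C_0\epsilon^{-1}\log_2n\rceil$ for a large constant $C_0$. Keep one residue class of levels modulo $q$ that contributes at most $\epsilon\mu$ to this sum. Keep its levels from one consisting of singletons up to one equal to $\{V\}$.

Give each kept part $K$ a variable $a_K$ located in $K$. The bottom variables are the original ones. Replace each term $uv$ by a chain of links of weight $w_{uv}$. The chain climbs through the parts that contain $u$ but not $v$, crosses over, and descends through those that contain $v$ but not $u$. The energy of the chain is at least that of the term.

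For a part $K$ at level $i+q$, form the instance of links among $a_K$ and the variables of its children. Let $\mu_K$ be its mass in the metric $\ell$, and let $\Omega_K$ be its weight. An edge gives at most two links for each kept level at which it is cut. Hence

$$\sum_K\mu_K\le(1+4\epsilon)\mu,\qquad\sum_K2^{i}\Omega_K\le2\epsilon\mu,\tag{5}$$

where $i$ is the level of the children of $K$.

Delete the edges longer than $2^{i+q}$ and take the component containing $K$. Distances within $K$ are unchanged. Subdivide each edge $e$ into $\lceil\ell_e/h\rceil$ unit edges, where $h=2^{i-q}$. The resulting graph has diameter at most $2^{3q}$. Apply Proposition 1 with $\lambda=3q$ and at most $n+1$ variables, so that $M=O(\epsilon^{-2}\log n)$. Instances without terms are trivial.

Let $g^K_e$ be the least weight that Proposition 1 gives to a unit piece of $e$, and zero if $e$ is absent. Any $x:V\to X$ extends to the subdivision by changing label only on these least pieces. Its smoothness cost is then $\mathcal S_{g^K}(x)$. Rounding adds at most $nh$ to each distance, so

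$$\sum_e\ell_eg_e^K\le(1+O(\epsilon))\mu_K+h\,n^{O(1)}M\Omega_K\le(1+O(\epsilon))\mu_K+2^i\Omega_K .$$

The last step holds for large $C_0$.

Process the parts from the bottom up. For each label $\alpha$, run Proposition 1 on $K$ with $a_K$ forced to $\alpha$. Use the tables already computed for the children as their data terms. Record the resulting energy as $D_K(\alpha)$.

By induction, each finite entry is the energy of an actual assignment to the variables below $K$. Also, for every $x$,

$$D_K(x_{a_K})\le\sum_{v\in K}D_v(x_v)+\sum_{K'}\mathcal S_{g^{K'}}(x),$$

where $K'$ runs over $K$ and its descendants. Take the best entry at the root and put $g=\sum_Kg^K$. Then (5) gives (4). $\square$

**Proof of Theorem 1.** Let $m=|E|$, and start with $\alpha_e=1$ for all edges. In each round, apply Lemma 4 with

$$\ell_e=\frac1{w_e}\Big(\frac{\alpha_e}{\sum_{e'}\alpha_{e'}}+\frac\epsilon m\Big).$$

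Let $\gamma_e$ be $g_e/w_e$, rounded up to a multiple of $\epsilon$. By (4),

$$\sum_e\alpha_e\gamma_e\le(1+O(\epsilon))\sum_e\alpha_e,\qquad0\le\gamma_e\le\Gamma=O(m/\epsilon).$$

Multiply each $\alpha_e$ by $1+\epsilon\gamma_e/\Gamma$. After $N$ rounds, let $\bar\gamma_e$ be the average of $\gamma_e$. Then

$$(1+\epsilon)^{N\bar\gamma_e/\Gamma}\le\alpha_e\le m\exp\big(\epsilon(1+O(\epsilon))N/\Gamma\big).$$

With $N=\lceil\Gamma\epsilon^{-2}\ln(2m)\rceil$, this gives $\bar\gamma_e\le1+O(\epsilon)$ for every edge.

So for every $x$, some round has $\mathcal S_g(x)\le(1+O(\epsilon))\mathcal S_w(x)$. By (4), the best labeling found in any round satisfies (2), after rescaling $\epsilon$. $\square$

## 4 Results for Squared and Higher Powers

Fix $p>1$, and replace $d(x_u,x_v)$ by $d(x_u,x_v)^p$ in $\mathcal S_w$. Put

$$\beta=\frac{p-1}{2p-1}.$$

**Theorem 2.** *Let $G$ be planar.*

*(a) Suppose the ratio between positive edge weights is $n^{O(1)}$. For every label metric, a labeling satisfying (2) can be found deterministically in time $k^{O(\epsilon^{-1}n^\beta\log(n/\epsilon))}$.*

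*(b) Under the Exponential Time Hypothesis, no constant-factor approximation runs in time $2^{O(n^{\beta'})}$ for any $\beta'<\beta$. Moreover, approximation within $n^{p-1-\zeta}$ is NP-hard for every $0<\zeta<p-1$. Both statements hold with unit weights, nonnegative data terms, and $O(n^2)$ labels in the Euclidean plane.*

*Proof:* See Section C. $\square$

Part (a) includes truncated quadratic penalties, since a truncated norm is a metric. Part (b) applies to rigid transformations, since planar translations are among them.

## 5 Conclusions

On planar graphs, the synchronization penalty $\|x_u-x_v\|^p$ admits a polynomial-time approximation scheme for arbitrary data terms exactly when $p\le1$, unless P = NP. Above that threshold, the optimal subexponential exponent is $(p-1)/(2p-1)$.

These are complexity results, and the exponents are too large for practical use. They cover meshes of genus zero with any number of holes, but not nearest-neighbor graphs with crossing edges. Potts and truncated smoothness metrics can have $\kappa$ of order $\log k$. For them, Theorem 1 gives only quasi-polynomial time.

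## References

[1] X. Huang, H. Yang, E. Vouga, Q. Huang. Dense correspondences between human bodies via learning transformation synchronization on graphs. NeurIPS 2020.

[2] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. IEEE TPAMI, 2001.

[3] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[4] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.

[5] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.

[6] J. Chuzhoy, J. Naor. The hardness of metric labeling. SIAM J. Comput., 2007.

[7] Q. Chen, W. Zhu. Almost tight hardness of approximation for 0-extension. arXiv:2611.33928.

[8] M. Bateni, M. Hajiaghayi, P. Klein, C. Mathieu. A polynomial-time approximation scheme for planar multiway cut. SODA 2012.

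[9] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM J. Comput., 2005.

[10] E. Fox-Epstein, R. Levin, D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311.

[11] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM, 1998.

[12] D. Carroll, A. Goel. Lower bounds for embedding into distributions over excluded minor graph families. ESA 2004.

[13] V. Cohen-Addad, H. Le, M. Pilipczuk, M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. FOCS 2023.

[14] H.-C. Chang, V. Cohen-Addad, J. Conroy, H. Le, M. Pilipczuk, M. Pilipczuk. Embedding planar graphs into graphs of treewidth $O(\log^3n)$. arXiv:2411.00216.

[15] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

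[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[17] R. Andersen, U. Feige. Interchanging distance and capacity in probabilistic mappings. Preprint, 2009.

[18] A. Adamaszek, A. Wiese. Approximation schemes for maximum weight independent set of rectangles. FOCS 2013.

[19] D. Marx, M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ESA 2015.

[20] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.

[21] D. Marx. On the optimality of planar and geometric approximation schemes. FOCS 2007.

[22] P. Seymour, R. Thomas. Call routing and the ratcatcher. Combinatorica, 1994.

[23] V. Bouchitté, I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. SIAM J. Comput., 2001.

[24] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

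---

# Supplementary Material

## A Overview

Section B proves the separator lemma. Section C proves the upper and lower bounds for $p>1$.

## B Proof of the Separator Lemma

### B.1 Useful Lemmas

We use two published facts.

1. A planar graph in which every vertex is within distance $h\ge1$ of a set of $N$ vertices has treewidth $O(h\sqrt N)$ (see [13], or [14, Lemma 3.1]). A decomposition of width within a constant factor of the optimum can be found in polynomial time [22].
2. Let $S$ be a maximal clique of an inclusion-minimal chordal completion of a graph $Q$. Any two vertices of $S$ that are nonadjacent in $Q$ lie in a minimal separator of $Q$ contained in $S$ [23]. A *minimal separator* is a set $Y$ that is the whole neighborhood of at least two components of $Q-Y$.

**Lemma 5.** *Let $Q$ be obtained from a simple triangulation of the sphere by contracting the parts of a partition into connected sets. Suppose that every node is within distance $O(1)$ of a set of $O(M^2)$ nodes. For any probability measure on $Q$, one can find in polynomial time a connected set of $O(M)$ nodes whose removal leaves components of measure at most $1/2$.*

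*Proof:* The first fact gives a chordal completion with cliques of size $O(M)$. Delete added edges until the completion is minimal. A weighted centroid of its clique tree gives a maximal clique $S$ with the required balance. By the second fact, it suffices to show that every minimal separator $Y$ of $Q$ is connected.

Let $C$ and $D$ be distinct components of $Q-Y$ with neighborhood $Y$. Both $D$ and its complement are connected, and so are their preimages in the triangulation. The edges leaving the preimage of $D$ therefore form a cycle of the dual graph.

Consecutive edges of this cycle share a triangle, so their outer endpoints are equal or adjacent. These endpoints lie in the parts of $Y$ and meet all of those parts. Hence $Y$ is connected. $\square$

**Lemma 6.** *Let $Z$ be a finite metric space, and let positive radii satisfy $R_{s+1}\ge1.01R_s$. Let $Z_s\subseteq Z$ be maximal with pairwise distances greater than $R_s$. Call a point of $Z_s$ crowded if another point of $Z_s$ lies within $5R_s$ of it. The total number of crowded points, over all $s$, is $O(|Z|)$.*

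*Proof:* Suppose level $s$ has $m_s$ crowded points. Join two of them when they are within distance $5R_s$. This graph has no isolated vertex, so it has a spanning forest of at most $m_s/2$ stars.

Every point of $Z$ is within $R_s$ of $Z_s$. Thus $Z$ is covered by at most $|Z_s|-m_s/2$ sets of diameter at most $12R_s$. Choose a constant $j$ with $1.01^j>12$. Then $|Z_{s+j}|\le|Z_s|-m_s/2$, and summing gives $\sum_sm_s\le2j|Z|$. $\square$

### B.2 Completing the Proof

**Filling the faces.** Embed $H$ in the sphere. In a face whose boundary walk $C_0$ has length $m$, insert nested $m$-cycles $C_1,\dots,C_m$. Join vertex $i$ of $C_j$ to vertices $i$ and $i+1$ of $C_{j-1}$. Then join a new central vertex to all of $C_m$.

The result is a simple triangulation $T$ of polynomial size. Projecting onto $C_0$ does not lengthen a path that avoids the center, and crossing the face through the center is longer than following $C_0$. So $H$ is isometric in $T$. Extend $f$ and $\pi$ by zero. It suffices to construct gates in $T$ and restrict them to $H$.

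**Choosing sites.** Define

$$\nu(v)=\delta^{-1}\sum_{e\ni v}f(e)+M^2\pi(v).$$

The total of $\nu$ is at most $5M^2$. Call a set *light* if its $\nu$-measure is below 1. Let $r(v)$ be the least radius for which the closed ball $B(v,r(v))$ is not light.

Select disjoint balls among these greedily, in order of increasing radius. There are at most $5M^2$ of them. Let the set $Z$ of *sites* consist of their centers and $Z_0$, and put $\rho(v)=\operatorname{dist}(v,Z)$. The greedy rule gives $\rho(v)\le2r(v)$. Hence

$$B(v,r)\text{ is light whenever }r<\rho(v)/2.\tag{6}$$

**Choosing rings.** For $s\ge0$, choose a half-integer

$$R_s\in[1000\cdot1.01^{2s},\ 1000\cdot1.01^{2s+1}]$$

that minimizes $f(E_s)$, where $E_s$ is the set of edges along which $\rho$ crosses $R_s$. Each edge crosses at most one half-integer. Averaging over each interval gives

$$\sum_sR_sf(E_s)=O(M^2\delta),\qquad1.01\le R_{s+1}/R_s<1.04.\tag{7}$$

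A triangle contains zero or two edges of $E_s$. Joining the midpoints of such pairs produces pairwise disjoint simple cycles, which we call *rings*. Add these midpoints and segments to $T$, and add a diagonal in each resulting quadrilateral. This gives a triangulation $T'$. Give each midpoint the $f$-weight of its edge.

**Coloring the rings.** Take $Z_s$ as in Lemma 6. Within the subgraph of $T$ induced by $\{\rho<R_s\}$, each vertex has a path of length less than $2R_s$ to $Z_s$. Breadth-first search from $Z_s$ partitions this subgraph into connected *cells* of radius less than $2R_s$. Color each midpoint at level $s$ by the cell that contains its lower endpoint.

The lower endpoints of consecutive midpoints are equal or adjacent. So the cells that color a ring all lie on one side of it. They are disjoint and connected, so no two colors alternate as $a,b,a,b$ around the ring. A ring with $j$ colors therefore has at most $2j$ maximal monochromatic runs.

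Now consider the rings at level $s$ with at least three colors, and the cells that color them. Each such cell is adjacent to another cell, so its center is crowded. The incidence graph of these rings and cells is planar and bipartite. If it has $a$ rings, $b$ cells and $e$ edges, then $3a\le e\le2(a+b)$, so $e\le6b$. By Lemma 6, these rings have $O(M^2)$ runs in total, over all levels.

Call a ring at level $s$ a *neck* if it has at most two colors and weight at most $\delta/R_s$. By (7), only $O(M^2)$ other rings have at most two colors.

Cut each run of each ring that is not a neck greedily into *arcs*. An arc either has weight at most $\delta/R_s$ or is a single heavier midpoint. Two consecutive arcs in a run have total weight above $\delta/R_s$. By (7) again, there are $O(M^2)$ arcs.

**Contracting.** The necks cut the sphere into regions whose adjacency graph is a tree. Choose a centroid region for $\pi$. For each neck bounding this region, its *cap* consists of the neck and everything beyond it. Caps are disjoint and connected, and each has $\pi$-measure at most $1/2$.

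Give each vertex of $T$ outside $Z$ a parent, namely a neighbor whose value of $\rho$ is one less. Partition $T'$ into the following connected clusters:

1. the caps;
2. the arcs in the centroid region;
3. the single vertices of $T$ in that region with $\rho<R_0$;
4. the *trees* in that region. A tree consists of a vertex $u$ with $\rho(u)=R_s+\frac12$ and all its descendants with $\rho<R_{s+1}$.

Contract the clusters to obtain $Q$. Mark the arcs, the single vertices that are sites, and the caps that contain a site. This marks $O(M^2)$ nodes. Every node is within distance $O(1)$ of a marked one:

- A single vertex reaches a site in fewer than $R_0$ steps, without crossing a ring.
- A tree is adjacent to the midpoint between its root and the root's parent. This midpoint lies on an arc or on the neck of a cap. In the latter case the parent path enters the cap and cannot leave it, because $\rho$ decreases. So that cap contains a site.
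- A cap is adjacent to a vertex of $T$ in the centroid region, and hence to a cluster of type 3 or 4.

Lemma 5 now gives a connected, balanced set $S$ of $O(M)$ clusters.

**Defining the gates.** For $c\in S$, put $r_c=1$ if $c$ is of type 3. Otherwise put $r_c=R_s$, where $s$ is the level of its neck, arc or tree. Define $F_c$ as follows.

- For a cluster of type 3, take all edges at its vertex.
- For a cap, take the edges whose midpoints lie on its neck.
- For an arc of weight at most $\delta/R_s$, take the edges whose midpoints lie on the arc.
- For a tree, let $u$ be its root. For a heavier midpoint, let $u$ be the upper endpoint of its edge. By (6) and averaging, there is an integer $j\in[\rho(u)/8,\rho(u)/4]$ for which the edges leaving $B(u,j)$ have weight $O(\delta/r_c)$. Take these edges. The ball is light, and it contains the tree or both endpoints of the edge.

Property (b) follows from these definitions. Here we use that an arc is colored by one cell, and a neck by one cell or two adjacent cells. At every endpoint of a gate edge, $1+\rho$ is comparable to $r_c$. This gives (c), because $Z_0\subseteq Z$.

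For (a), consider a component of $T-\bigcup_cF_c$. If it meets a type-3 cluster of $S$, it is that single vertex. If it meets a cap of $S$ or one of the chosen light balls, it is contained in that set. Otherwise the component, together with the midpoints of its edges, avoids every cluster of $S$. It then lies in one component of $Q-S$. In each case (a) holds.

**Covering the gates.** It remains to prove (d). An edge of $T'$ that leaves a cap starts on its neck. It follows that if $c,c'\in S$ are adjacent, then $r_c$ and $r_{c'}$ are comparable, and their gates are within distance $O(r_c)$.

Traverse a spanning tree of $S$. This gives a sequence $c_1,\dots,c_N$ that visits all of $S$, has $N=O(M)$, and has consecutive entries adjacent.

Fix $s$, and consider the maximal stretches of the sequence with $r_{c_i}\le2^s$. Each stretch, except possibly the last, is followed by an entry with $2^s<r_{c_i}\le C2^s$, for a constant $C$. Cut each stretch into blocks, ending a block when its scales sum to at least $2^s$. The gates in one block have joint diameter $O(2^s)$. So we may take

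$$n_s\le1+\#\{i:2^s<r_{c_i}\le C2^s\}+\sum_{i:\,r_{c_i}\le2^s}\frac{r_{c_i}}{2^s}.$$

When we sum over $s$, each index $i$ contributes $O(1)$. Hence $\sum_{s\le\Lambda}n_s=O(M+\Lambda)$. $\square$

## C Proof of Theorem 2

Constants in this section may depend on $p$ and on the polynomial bounding the weight ratio.

### C.1 The Algorithm

The reweighting argument of Section 3.5 uses only (4) and the linearity of $\mathcal S_g$ in $g$. So it suffices to establish (4) for the new $\mathcal S_g$. The values $\ell_e$ used in that argument have ratio $(n/\epsilon)^{O(1)}$.

Put $l_e=\lceil A\ell_e^{1/p}\rceil$, choosing $A$ so that $\min_el_e$ is a sufficiently large polynomial in $n/\epsilon$. Then $l_e^p$ is proportional to $\ell_e$ up to a factor $1+O(\epsilon)$. Define

$$\tau=n^{1/(2p-1)},\qquad\eta=\epsilon\tau^{1-p},\qquad b_e=\frac{w_el_e^p}{\sum_{e'}w_{e'}l_{e'}^p}+\frac1{|E|}.$$

**Building chains.** Subdivide each edge $e$ into $l_e$ unit edges. Run Section 3.3 with accuracy $\eta$ and term weights $b_e/l_e$. Here $\lambda=O(\log(n/\epsilon))$ and the mass is at most 2. By the choice of $A$, the second term of (3) is $O(\eta)$.

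Identify the two copies of each portal. Every edge becomes a chain of links, and the total added mass is $O(\eta)$. The graph of links has treewidth $O(\lambda/\eta)$. Indeed, the bag at a node can hold its old and new portals, together with the free variable if the node is a leaf.

Next we move the portals to original vertices. Route the links along shortest paths. In each subdivided edge, contract every unit piece except one of least load, and give that piece length $l_e$. This does not increase the mass.

Let $L_e$ be the total $l$-length of the chain of $e=uv$, and put $\xi_e=(L_e-\operatorname{dist}_l(u,v))/l_e\ge0$. We have shown that

$$\sum_eb_e\xi_e=O(\eta).\tag{8}$$

Call $e$ *bad* if $\xi_e>\tau$. By (8), there are $O(\eta n/\tau)=O(n^\beta)$ bad edges. Keep their original terms, and add their endpoints to every bag. The width is now $O(\epsilon^{-1}n^\beta\log(n/\epsilon))$.

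**The surrogate energy.** For a chain $a_0,\dots,a_m$ with link lengths $t_j$ and total length $L$, Hölder's inequality gives

$$d(x_{a_0},x_{a_m})^p\le L^{p-1}\sum_j\frac{d(x_{a_{j-1}},x_{a_j})^p}{t_j^{p-1}}.\tag{9}$$

Links of length zero are treated as equality constraints. Replace the term of each good edge by $w_e$ times the right side of (9). Minimize the resulting energy exactly over the tree decomposition, and let $\hat x$ be the labels of the original variables. By (9), $\mathcal E(\hat x)$ is at most this minimum.

Given any $x:V\to X$, label each portal by $x$ at its location. Apply (9) again along a shortest path for each link. The surrogate energy is then at most $\mathcal D(x)+\mathcal S_g(x)$, where $g$ does not depend on $x$ and

$$\sum_el_e^pg_e=\sum_{e\text{ good}}w_eL_e^p+\sum_{e\text{ bad}}w_el_e^p\le\sum_ew_el_e^p\big(1+O(\tau^{p-1})\xi_e\big).$$

By (8), the right side is at most $(1+O(\epsilon))\sum_ew_el_e^p$. This proves (4), and hence part (a). $\square$

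### C.2 The Lower Bound

The Exponential Time Hypothesis implies that 3SAT formulas of size $t$ cannot be decided in time $2^{o(t)}$. We use Dinur's short PCP theorem in its bounded-degree form [24]. It reduces such a formula, in polynomial time, to a system of binary constraints on $m\le t\operatorname{polylog}t$ variables. The alphabet $\{1,\dots,\sigma\}$ is fixed, and the constraint graph is regular of constant degree. Satisfiable formulas give satisfiable systems. Otherwise every assignment violates a constant fraction of the constraints.

In the second case there is a constant $\gamma>0$ such that any assignment to more than $(1-\gamma)m$ variables violates a constraint among those variables.

**Construction.** Take an $m\times m$ grid, replace each edge by a path of $s$ edges, and use unit weights. The graph has $n=\Theta(m^2s)$ vertices. The labels are $\{0,\dots,\sigma s\}^2$. The data terms take the values $0$ and $\infty$, and enforce three rules:

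- Along every row, the first coordinate is a multiple of $s$.
- Along every column, the second coordinate is a multiple of $s$.
- Crossing $(i,j)$ has a label $(sa,sb)$, where the letters $a,b$ satisfy all constraints between variables $i$ and $j$, and $a=b$ if $i=j$.

**Gap.** Given a satisfying assignment $(a_i)$, label crossing $(i,j)$ by $(sa_i,sa_j)$ and interpolate linearly. Adjacent labels are within distance $\sigma$, so the energy is at most $2\sigma^pm^2s$.

Now suppose the formula is unsatisfiable, and take any labeling of finite energy. Call $i$ *intact* if the first coordinate is constant along row $i$ and the second is constant along column $i$. The two constants agree, by the rule at $(i,i)$. They give an assignment to the intact variables that violates no constraint among them.

So at least $\gamma m$ variables are not intact. Each of them has, in its own row or column, an edge whose labels differ by at least $s$. The energy is therefore at least $\gamma ms^p$.

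The ratio between the two cases is at least a constant times $s^{p-1}/m$. It exceeds any given constant for some $s=O(m^{1/(p-1)})$, and then $n=O(m^{1/\beta})$. An approximation algorithm running in time $2^{O(n^{\beta'})}$ with $\beta'<\beta$ would thus decide 3SAT in time $2^{o(t)}$.

Finally, taking $s=m^C$ for a large constant $C$ gives a polynomial-time reduction whose gap exceeds $n^{p-1-\zeta}$. This proves part (b). $\square$
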